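# Counting the local minimizers of the piecewise quadratic approximation with Gaussian measurements when $L_1$ minimization fails

Claude

*Autonomous unpublished manuscript*

**Abstract** The piecewise quadratic approximation (PQA) model replaces the $L_0$ norm by $2\|x/t\|_1-\|x/t\|^2$, and its convergence theory requires a large scaling parameter $t$. We determine how many stationary points remain in the box $[-t,t]^n$ for such $t$. The measurements are Gaussian, their number $m$ and the sparsity are proportional to $n$, and the signal is not sparse enough for $L_1$ minimization to recover it. Let $t$ be deterministic with $m\lambda/t\to\mu<\infty$, where $\lambda$ is the effective soft threshold of $L_1$ minimization. We prove that the number of stationary points of index $j$ is tight, and that each of its limit laws has mean $e^{\mu}\mu^j/j!$. The box contains a single local minimizer with probability tending to one if and only if $\mu=0$. The known rule for choosing $t$ lies on the critical scale $t\asymp n$. The proof compares (PQA) with the convex model obtained by changing the sign of the quadratic term. For $\mu>0$, the support size of that model exceeds $m$ by an asymptotically Poisson number.

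**Keywords** sparse optimization, non-convex approximation, local minimizers, Kac–Rice formula

**MSC(2010)** 90C26, 60D05, 94A12

## 1 Introduction

Non-convex penalties are widely used to find sparse solutions of a linear system $Ax=b$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Li, Bai, Yu and Yuan [11] proposed the model

$$\text{(PQA)}\qquad \min\ 2\|x/t\|_1-\|x/t\|^2\quad\text{subject to}\quad Ax=b .$$

On the box $[-t,t]^n$ its objective is a multiple of the minimax concave penalty [19]. Outside the box it is unbounded below. They solve (PQA) by the iteration

$$x^k=\arg\min\{\|x-2x^{k-1}\|^2+2t\|x\|_1:Ax=b\},$$

whose fixed points are the stationary points of the model. For a feasible $x^0$, they show that the iterates stay in the box when

$$t\ge\max\{2\|x^0\|,\ 8\|A^{\mathrm T}(AA^{\mathrm T})^{-1}b\|_1\}.\tag{1.1}$$

In the usual random setting, (1.1) makes $t$ at least of order $n$. The model is then $L_1$ minimization plus a concave term of curvature $O(1/n)$. It is natural to ask whether so weak a concavity can create several local minimizers, and how many. The question matters most when $L_1$ minimization fails, since the model was designed for that case.

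Existing results do not answer it. Loh and Wainwright [12, 13] bound the error of all stationary points of non-convex penalized estimators and give conditions for uniqueness. They assume restricted strong convexity, which belongs to the regime of successful recovery. For the minimax concave penalty, Sakata and Obuchi [16] observed by the replica method that solutions with nonzero error are unstable. Related marginal stability is known in the physics of piecewise linear energies [6].

Stationary points of smooth random functions have been counted by the Kac–Rice formula, mostly on the exponential scale [1, 2, 14]. Fyodorov and Le Doussal [7] computed the mean number of minima in the window where the landscape of a quadratic function on a sphere becomes trivial. Wang, Díaz and Jiang [18] showed that non-smooth phase retrieval in fixed dimension has spurious minimizers with probability bounded away from zero. We know of no earlier determination of such a window for a sparse recovery model.

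In this paper, we take $A$ Gaussian, $m$ and the sparsity proportional to $n$, and the sparsity beyond the Donoho–Tanner transition [5]. Let $N_j$ be the number of stationary points in the box with $m+j$ nonzero entries. With high probability the local minimizers are those with $j=0$, and the others are saddle points of index $j$. For deterministic $t$ with $m\lambda/t\to\mu<\infty$, where $\lambda$ is given by Lemma 2.1, we prove that

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \Big|\mathbb E\min(N_j,K)-e^{\mu}\frac{\mu^j}{j!}\Big|=0 .$$

The truncation shows that these means are not produced by rare events. In particular, for every $\mu>0$, there are several local minimizers with probability bounded away from zero. We also show that the stationary points in the box lie within $O_{\mathbb P}(n^{-1/2})$ of one another.

The main idea is to pass from $t$ to $-t$. This turns (PQA) into the strictly convex augmented $L_1$ model [10], which has exactly one stationary point. One integral formula covers both signs, so the count for (PQA) can be read from a probability distribution.

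Section 2 describes the stationary points and the random model. Section 3 computes the mean number of typical stationary points. Section 4 studies the objective near such a point. The main theorem is stated and proved in Section 5, and Section 6 concludes the paper.

## 2 Stationary points of the piecewise quadratic approximation

### 2.1 KKT pairs

For $\gamma\in\mathbb R$, let $F_\gamma(x)=\|x\|_1-\frac\gamma2\|x\|^2$. The objective of (PQA) is $(2/t)F_{1/t}$. We call $(x,s)$ a *KKT pair* for $\gamma$, and $x$ a stationary point, if

$$Ax=b,\qquad s\in\partial\|x\|_1,\qquad v:=s-\gamma x\in\operatorname{range}A^{\mathrm T}.$$

Throughout, $b=Az$, $h=x-z$ and $d=n-m$. The support of $x$ is $B$, and its complement is $\bar B$. Since $h\in\ker A$, every KKT pair satisfies

$$q_\gamma(x,s):=\langle h,v\rangle=\|x\|_1-\langle z,s\rangle-\gamma\langle h,x\rangle=0.\tag{2.1}$$

Put $r_i=|x_i|$ for $i\in B$ and $r_i=1-|s_i|$ for $i\in\bar B$. For $\Delta\in\ker A$, we have $F_\gamma(x+\Delta)-F_\gamma(x)=D(\Delta)-\frac\gamma2\|\Delta\|^2$, where

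$$D(\Delta):=\|x+\Delta\|_1-\langle s,x+\Delta\rangle\ \ge\ \sum_{i\in\bar B}r_i|\Delta_i|+\sum_{i\in B}(r_i+s_i\Delta_i)_- .\tag{2.2}$$

Suppose that $|B|=m+j$, that $A_B$ has rank $m$, and that all $r_i$ are positive. If $j=0$, then $D(\Delta)\ge c\|\Delta\|$ on $\ker A$ for some $c>0$, so $x$ is a strict local minimizer. If $j>0$ and $\gamma>0$, then $F_\gamma$ is strictly concave near $x$ along the $j$-dimensional space $\ker A\cap\mathbb R^B$, and it grows linearly in the other directions. We call $j$ the *index* of the pair.

### 2.2 A simple example

In the example of [11, Subsection 2.3], the feasible points are $x(c)=(-10c,\ 0.7-3c,\ 0.7+7c,\ 0.1+c)^{\mathrm T}$. On the edge $-0.1<c<0$,

$$\frac{d}{dc}F_{1/t}(x(c))=-5-\frac{2.9+159c}{t}.$$

For $1<t<2.6$, both ends of the edge are local minimizers, and a stationary point of index 1 lies between them. For $t>2.6$ only the end $c=0$ remains. Thus weak concavity can create a second minimizer along an edge on which the $L_1$ norm is nearly constant.

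### 2.3 The random model

Let $G$ be a standard Gaussian variable, and let $W_2$ be the quadratic Wasserstein distance. We assume from now on that the following conditions hold:

**(A1)** $A$ has independent $N(0,1)$ entries, and $m/n\to\delta\in(0,1)$.

**(A2)** $z$ is deterministic. The empirical law of its entries converges in $W_2$ to the law of a variable $Z$, independent of $G$, with $p:=\mathbb P(Z\ne0)\in(0,1)$.

**(A3)** $\delta<\inf_{\tau\ge0}\{p(1+\tau^2)+(1-p)\mathbb E(|G|-\tau)_+^2\}$.

The infimum in (A3) is the Donoho–Tanner threshold. "With high probability" means with probability tending to one. The letters $c,C$ denote positive constants that depend only on $\delta$, the law of $Z$ and quantities declared fixed. We always take $n$ large.

Let $\eta(w;\lambda)=\operatorname{sign}(w)(|w|-\lambda)_+$. The next lemma solves the state evolution equations of [4].

**Lemma 2.1.** *There exist $\sigma,\lambda>0$ such that $X=\eta(Z+\sigma G;\lambda)$ satisfies*

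$$\mathbb P(X\ne0)=\delta,\qquad \mathbb E(X-Z)^2=\delta\sigma^2 .$$

*Proof.* For $\sigma>0$, define $\tau>0$ by $\mathbb P(|Z/\sigma+G|>\tau)=\delta$. Let $f(\sigma)=\mathbb E[G-\Pi_\tau(Z/\sigma+G)]^2$, where $\Pi_\tau$ is the projection onto $[-\tau,\tau]$. Both $\tau$ and $f$ are continuous in $\sigma$.

As $\sigma\to\infty$, $f$ tends to $\mathbb E(|G|-\tau_\infty)_+^2$, where $\mathbb P(|G|>\tau_\infty)=\delta$. This limit is less than $\delta$ by Mills' inequality. As $\sigma\to0$, Fatou's lemma and (A3) give $\liminf f>\delta$. Hence $f(\sigma)=\delta$ for some $\sigma$, and we take $\lambda=\sigma\tau$. □

Put $S=(Z+\sigma G-X)/\lambda$ and $L=\mathbb E|X|$. Gaussian integration by parts gives $\mathbb E[G(X-Z)]=\sigma\delta$. Since $\sigma G=(X-Z)+\lambda S$, it follows that

$$\mathbb E[ZS]=L,\qquad \lambda^2\mathbb ES^2=(1-\delta)\sigma^2,\qquad \mathbb E[X(X-Z)]=\delta\sigma^2-\lambda L.\tag{2.3}$$

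Let $\mathcal T_\rho$ be the set of pairs $(x,s)$ with $s\in\partial\|x\|_1$ such that the empirical laws of $(z_i,x_i)$ and $(z_i,s_i)$ are at $W_2$ distance less than $\rho$ from the laws of $(Z,X)$ and $(Z,S)$, respectively. We call such pairs *typical*. For $\rho$ below a constant $\rho_0$, they have the following properties:

**(T1)** The quantities $\|x\|_1/n$, $\|x\|^2/n$, $\|h\|^2/n$, $\langle h,x\rangle/n$ and $\|s\|^2/n$ are within $C\rho$ of the corresponding expectations.

**(T2)** At least $cn$ indices have $x_i=0$ and $|z_i|>c$.

**(T3)** At least $cn$ indices have $|z_i|<1$ and $0<|x_i|<1$.

The last two hold because the open conditions $\{|Z|>c,\ |S|<1\}$ and $\{|Z|<1,\ 0<|X|<1\}$ have positive probability.

## 3 The mean number of stationary points

### 3.1 Localization

We use Gordon's inequality [8] in the following form [17]. Let $K\subset\mathbb R^n$ be compact. Let $M\in\mathbb R^{k\times n}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^k$ be independent and standard Gaussian. Then

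$$\mathbb P\Big(\min_{w\in K}\|Mw\|<a\Big)\le2\,\mathbb P\Big(\min_{w\in K}\big(\|g'\|\|w\|-\langle g,w\rangle\big)\le a\Big).\tag{3.1}$$

The use of (3.1) to identify empirical laws is standard for convex estimators [15]. We need a version that covers all stationary points.

**Lemma 3.1.** *Fix $R,\rho>0$. There is $\gamma_0>0$ such that, with high probability, every KKT pair with $|\gamma|\le\gamma_0$ and $\|x\|\le R\sqrt n$ belongs to $\mathcal T_\rho$.*

*Proof.* Put $x^g=\eta(z+\sigma g;\lambda)$, $h^g=x^g-z$ and $s^g=(\sigma g-h^g)/\lambda$. With high probability, $(x^g,s^g)\in\mathcal T_{\rho/2}$. Let $g'\in\mathbb R^m$ and $g''\in\mathbb R^d$ be standard Gaussian. By (2.3) and the law of large numbers, uniformly for $\|x\|\le R\sqrt n$ and $\|s\|_\infty\le1$,

$$\begin{aligned}\sigma(\|g'\|\|h\|-\langle g,h\rangle)&=\mathcal D_1+\lambda(Ln-\|x\|_1)+o_{\mathbb P}(n),\\ \sigma(\|g''\|\|s\|-\langle g,s\rangle)&=\mathcal D_2+(\langle z,s\rangle-Ln)+o_{\mathbb P}(n),\end{aligned}\tag{3.2}$$

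where

$$\begin{aligned}\mathcal D_1&=(\|h^g\|\|h\|-\langle h^g,h\rangle)+\lambda(\|x\|_1-\langle s^g,x\rangle),\\ \mathcal D_2&=\lambda(\|s^g\|\|s\|-\langle s^g,s\rangle)+(\|x^g\|_1-\langle x^g,s\rangle).\end{aligned}$$

All four brackets in $\mathcal D_1$ and $\mathcal D_2$ are nonnegative. Let $\epsilon>0$ be small.

Suppose that $\mathcal D_1\le3\lambda\epsilon n$, and put $\beta=\|h\|/\|h^g\|$. Then $\|h-\beta h^g\|^2\le C\epsilon n$. On $Q=\{i:|s_i^g|\le1/2\}$ we have $(1-\beta)z_i=x_i-(h_i-\beta h_i^g)$. Moreover, $\sum_Q|x_i|\le6\epsilon n$, while $\sum_Q|z_i|\ge cn$ with high probability. Hence $|1-\beta|\le C\sqrt\epsilon$ and $\|x-x^g\|\le C\sqrt{\epsilon n}$.

Suppose that $\mathcal D_2\le3\epsilon n$, and put $\beta=\|s\|/\|s^g\|$. Then $\|s-\beta s^g\|^2\le C\epsilon n$, so $\langle x^g,s\rangle=\beta\|x^g\|_1+O(\sqrt\epsilon\,n)$. Again $|1-\beta|\le C\sqrt\epsilon$, and $\|s-s^g\|\le C\sqrt{\epsilon n}$.

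Choose $\epsilon$ so that $C\sqrt\epsilon<\rho/2$, and define two deterministic compact sets:

- $K_1$ consists of the $h$ with $\|x\|\le R\sqrt n$ such that either $\|x\|_1\le(L-\epsilon)n$, or $\|x\|_1\le(L+2\epsilon)n$ and $x$ violates its condition in $\mathcal T_\rho$.
- $K_2$ consists of the $s\in[-1,1]^n$ such that either $\langle z,s\rangle\ge(L+\epsilon)n$, or $\langle z,s\rangle\ge(L-2\epsilon)n$ and $s$ violates its condition in $\mathcal T_\rho$.

With high probability, the two expressions in (3.2) are at least $c\epsilon n$ on $K_1$ and $K_2$, respectively.

We may write $\operatorname{range}A^{\mathrm T}=\ker A'$, where $A'$ is a $d\times n$ standard Gaussian matrix. With high probability, each KKT pair under consideration satisfies $Ah=0$ and $\|A's\|=|\gamma|\|A'x\|\le3R\gamma_0n$. For small $\gamma_0$, (3.1) therefore gives $h\notin K_1$ and $s\notin K_2$. By (2.1), we also have $|\|x\|_1-\langle z,s\rangle|\le\epsilon n$. Hence $\|x\|_1\le(L+2\epsilon)n$ and $\langle z,s\rangle\ge(L-2\epsilon)n$, and the pair is typical. □

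**Lemma 3.2.** *Fix $c_0>0$, and let $t\ge c_0n$. There is a constant $R_0$ such that the following statements hold with high probability:*

(i) *Every KKT pair with $-1\le\gamma\le0$ satisfies $\|x\|\le R_0\sqrt n$.*

(ii) *Every stationary point of (PQA) in $[-t,t]^n$ satisfies the same bound.*

(iii) *(PQA) has a local minimizer in $[-t,t]^n$.*

*Proof.* We have $\langle g,w\rangle\le\|\eta(g;\tau)\|\|w\|+\tau\|w\|_1$ for every $\tau>0$. Taking $\tau$ large in (3.1) gives Kashin's inequality: for some $\kappa>0$, with high probability $\|w\|_1\ge\kappa\sqrt n\|w\|$ on $\ker A$. By (2.1),

$$\kappa\sqrt n\|h\|\le2\|z\|_1+\gamma\langle h,x\rangle .$$

Since $\langle h,x\rangle\ge-\|z\|^2/4$, this proves (i). It also proves (ii) for points with $\|x\|\le\kappa t\sqrt n/2$.

For any other stationary point in the box, $\|v\|_\infty\le1$, and (2.1) gives $\sum_i|x_i|(1-|x_i|/t)=\langle z,v\rangle\le\|z\|_1$. Let $w\in\{0,\pm1\}^n$ be nearest to $x/t$. Then $\|x-tw\|_1\le2\|z\|_1$, so $\|w\|\ge\kappa\sqrt n/4$. The columns of $A$ have norm $O(\sqrt n)$ with high probability, so $\|Aw\|\le C\sqrt n$. For a given $w$ this has probability at most $(C/\sqrt m)^m$. A union bound over the $3^n$ choices proves (ii).

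Finally, let $R$ be a large constant. For $h\in\ker A$ with $\|h\|=R\sqrt n$, we have $F_{1/t}(z+h)\ge\kappa Rn-\|z\|_1-O(1)>F_{1/t}(z)$. The minimum over the feasible ball $\|h\|\le R\sqrt n$ is therefore attained in its interior. This proves (iii). □

The $L_1$ minimizer is thus typical for every solution in Lemma 2.1. By (T1) and (2.3), $\sigma$ and $\lambda$ are unique.

### 3.2 An exact formula

Fix a set $B$ with $|B|=m+j$ and $z_{\bar B}\ne0$, and fix signs $s_B$. Assume that $\gamma\ne0$ if $j>0$. Set $x_{\bar B}=0$, and regard $u=(x_B,s_{\bar B})\in\mathbb R^n$ as the unknown. Almost surely the linear system

$$Ah=0,\qquad A^{\mathrm T}y=v\tag{3.3}$$

has a unique solution $(u,y)$. It is a KKT pair with the given signs exactly when $s_ix_i>0$ on $B$ and $|s_i|\le1$ on $\bar B$.

The function $q_\gamma$ is a polynomial in $u$, and $\partial q_\gamma/\partial s_{\bar B}=-z_{\bar B}\ne0$. Let $\omega_\gamma$ be the weak limit of $(2\epsilon)^{-1}\mathbf 1\{|q_\gamma|<\epsilon\}\,du$ as $\epsilon\to0$. It is surface measure on $\{q_\gamma=0\}$ divided by $\|\nabla q_\gamma\|$.

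**Lemma 3.3.** *The law of $u$ is $c_{m,n,j}|\gamma|^jW_\gamma\,d\omega_\gamma$, where $c_{m,n,j}>0$ depends only on its subscripts and*

$$W_\gamma=\frac{\|v_B\|^2\big(\|z_{\bar B}\|^2+\frac j{m-1}\|h\|^2\big)+\langle h_B,v_B\rangle^2}{\|h\|^{m+1}\|v\|^{d+1}}.\tag{3.4}$$

*Given $u$, the space $\ker A$ is distributed as the kernel of*

$$\hat A=\begin{pmatrix}v^{\mathrm T}\\ \Gamma P_h\end{pmatrix}.$$

*Here $P_h$ is the orthogonal projection onto $h^\perp$, and $\Gamma\in\mathbb R^{(m-1)\times n}$ has the standard Gaussian law reweighted by $\det(\hat A_B\hat A_B^{\mathrm T})$.*

*Proof.* The Kac–Rice formula [3, Theorems 6.2 and 6.4] applies to a $C^1$ Gaussian field $\Xi$ from an open subset of $\mathbb R^k$ to $\mathbb R^k$ that has nondegenerate values and almost surely no degenerate zero. It states that

$$\mathbb E\sum_{\Xi(w)=0}f=\int\mathbb E\big[f\,|\det D\Xi(w)|\ \big|\ \Xi(w)=0\big]\,p_{\Xi(w)}(0)\,dw$$

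for bounded continuous weights $f\ge0$ depending on $w$ and on jointly Gaussian variables.

Let $g\in\mathbb R^m$ be an independent standard Gaussian vector. We apply the formula to $\Xi(u,y)=(Ah-\epsilon g,\ A^{\mathrm T}y-v)$ on $\{y\ne0\}$. The weight $f(u,A)$ is taken to vanish unless $u$ lies in a compact subset of $\{v\ne0\}$. The Jacobian has absolute value $|\gamma|^j\det(A_BA_B^{\mathrm T})$.

Rotate the rows so that $y$ lies on the first axis. The condition $\Xi=0$ then makes the first row equal to $v^{\mathrm T}/\|y\|$. The other rows are independent and centered Gaussian, with covariance $I-hh^{\mathrm T}/(\|h\|^2+\epsilon^2)$. Up to a constant, the density of $\Xi$ at zero is

$$\|y\|^{-n}e^{-\|v\|^2/(2\|y\|^2)}\,(\|h\|^2+\epsilon^2)^{-(m-1)/2}\,\epsilon^{-1}e^{-q_\gamma^2/(2\epsilon^2\|y\|^2)} .$$

As $\epsilon\to0$, the zero of $\Xi$ tends to the solution of (3.3). The last two factors, multiplied by $du$, tend to a constant times $\|y\|\,d\omega_\gamma$, and their integral over a compact set is $O(\|y\|)$. The first row contributes $\|y\|^{-2}$ to the determinant. We may therefore use dominated convergence in $y$, with

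$$\int_{\mathbb R^m}\|y\|^{-n-1}e^{-\|v\|^2/(2\|y\|^2)}dy=\text{const}\cdot\|v\|^{-d-1}.$$

The event $v=0$ has probability zero, since it forces $Ah=0$ for a fixed nonzero $h$. We obtain the stated conditional law. We also find that the density of $u$ with respect to $\omega_\gamma$ is proportional to

$$|\gamma|^j\,\|h\|^{1-m}\|v\|^{-d-1}\,\mathbb E\det(\hat A_B\hat A_B^{\mathrm T}),$$

where the expectation is over a standard Gaussian $\Gamma$.

Project the last $m-1$ rows of $\hat A$ onto $\mathbb R^B\cap v^\perp$. Their covariance has $m+j-2$ eigenvalues equal to 1. The remaining eigenvalue is

$$\zeta=\big(\|z_{\bar B}\|^2+\langle h_B,v_B\rangle^2/\|v_B\|^2\big)/\|h\|^2 .$$

By the Cauchy–Binet formula in an eigenbasis, the expected determinant is

$$\|v_B\|^2(m-1)!\binom{m+j-2}{j}\Big(\zeta+\frac j{m-1}\Big).$$

This gives (3.4). □

**Remark 3.4.** Fix $\gamma$. Almost surely, a KKT pair with $z_{\bar B}\ne0$ has $|B|\ge m$, because $A_{\bar B}z_{\bar B}$ must lie in the range of $A_B$. If $\gamma=0$, then $|B|=m$, because $s_B\in\operatorname{range}A_B^{\mathrm T}$. The pair is determined by the signs of $x$. It also has all $r_i>0$, since $q_\gamma$ does not vanish identically on any hyperplane $\{s_i=\pm1\}$. By (T2), these conclusions apply to all typical pairs.

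### 3.3 Changing the parameter

Let $\nu_{\gamma,j}(\mathcal S)$ be the expected number of KKT pairs for $\gamma$ that have index $j$ and lie in $\mathcal S$. The next lemma is the key step. It allows $\gamma$ and $\gamma'$ to have opposite signs.

**Lemma 3.5.** *Let $0<\rho\le\rho_0/2$, $n\ge n_0(\rho)$ and $\bar\gamma:=\max(|\gamma|,|\gamma'|)\le c\rho$. Suppose that $j=0$ or $\gamma\gamma'\ne0$. Then*

$$|\gamma|^j\,\nu_{\gamma',j}(\mathcal T_{2\rho})\ \ge\ |\gamma'|^j\,e^{m\lambda(\gamma'-\gamma)-C\bar\gamma(\rho n+j)}\,\nu_{\gamma,j}(\mathcal T_\rho),$$

*where $c$ and $C$ do not depend on $j$ or $\rho$.*

*Proof.* Fix $B$ and $s_B$. For $u\in\mathcal T_\rho$, let $\psi_\gamma(\theta)=q_\gamma(\theta x,s)$. By (T1), both $\psi_\gamma$ and $\psi_{\gamma'}$ have derivative $(1+O(\bar\gamma))\|x\|_1$ on $[0,2]$. Hence there is a unique $\alpha\in[0,2]$ with $\psi_{\gamma'}(\alpha)=\psi_\gamma(1)$, and

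$$\alpha=1+(\gamma'-\gamma)\frac{\langle h,x\rangle}{\|x\|_1}+O(\bar\gamma^2).$$

The map $\Phi(x,s)=(\alpha x,s)$ preserves signs, sends $\mathcal T_\rho$ into $\mathcal T_{2\rho}$, and satisfies $q_{\gamma'}\circ\Phi=q_\gamma$. It is injective, because it preserves rays and $\psi_\gamma$ is strictly increasing. Its Jacobian is

$$\det D\Phi=\alpha^{m+j-1}\psi_\gamma'(1)/\psi_{\gamma'}'(\alpha)=\alpha^{m+j}(1+O(\bar\gamma)).$$

Thus $\Phi$ pulls $\omega_{\gamma'}$ back to $\det D\Phi\cdot\omega_\gamma$.

We now compare the weights (3.4). The numerator is at least $cn^2$ by (T2), and it changes by $O(\bar\gamma n^2)$. Up to errors $O(\bar\gamma^2)$, the quantities $\log\|h\|$ and $\log\|v\|$ change by $(\alpha-1)\langle h,x\rangle/\|h\|^2$ and $-(\gamma'-\gamma)\|x\|_1/\|s\|^2$, respectively. Therefore

$$\log\frac{(W_{\gamma'}\circ\Phi)\det D\Phi}{W_\gamma}=(\gamma'-\gamma)\Lambda+O\big(\bar\gamma(1+j+n\bar\gamma)\big),$$

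where

$$\Lambda=m\frac{\langle h,x\rangle}{\|x\|_1}\Big(1-\frac{\langle h,x\rangle}{\|h\|^2}\Big)+d\,\frac{\|x\|_1}{\|s\|^2}.$$

By (T1) and (2.3),

$$\frac\Lambda n=\frac{\lambda(\delta\sigma^2-\lambda L)}{\sigma^2}+\frac{\lambda^2L}{\sigma^2}+O(\rho)=\delta\lambda+O(\rho).$$

The result follows by changing variables in Lemma 3.3 and summing over $B$ and $s_B$. □

We now fix a sequence $\rho_n\ge n^{-1/4}$ tending to zero so slowly that two conditions hold. First, Lemma 3.5 applies with $\rho\in\{\rho_n/2,\rho_n,2\rho_n\}$ whenever $\bar\gamma\le n^{-1/2}$. Second, for each fixed $R$, with high probability all KKT pairs with $|\gamma|\le n^{-1/2}$ and $\|x\|\le R\sqrt n$ lie in $\mathcal T_{\rho_n/2}$.

For $\gamma\le0$, Remark 3.4 and convexity show that there is at most one typical KKT pair. For $-n^{-1/2}\le\gamma\le0$, Lemma 3.2 shows that with high probability there is one in $\mathcal T_{\rho_n/2}$. This normalization determines the mean counts.

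**Theorem 3.6.** *Assume (A1)–(A3), and let $t=t_n$ be deterministic with $m\lambda/t\to\mu\in(0,\infty)$. Let $x$ be the solution of*

$$\min\ \|x\|_1+\frac1{2t}\|x\|^2\quad\text{subject to}\quad Ax=b .$$

*Then $\|x\|_0-m$ converges in distribution to a Poisson variable with mean $\mu$.*

*Proof.* Put $\gamma=-1/t$. For fixed $w>0$, let $Y_w$ be the support size minus $m$ of the solution for the parameter $w\gamma$. Lemma 3.5 with $\gamma'=2\gamma$ gives

$$1\ge c\sum_j\big(2e^{-C/n}\big)^j\,\nu_{\gamma,j}(\mathcal T_{\rho_n}).$$

Hence $Y_1$ is tight, and the same argument applies to every $Y_w$. Using the lemma in both directions, we obtain, for fixed $j$ and $w$,

$$\mathbb P(Y_w=j)=w^je^{-(w-1)\mu}\,\mathbb P(Y_1=j)+o(1).$$

Let $(\pi_j)$ be a subsequential limit law of $Y_1$. Since $Y_w$ is tight, the limits of the right-hand sides sum to one. Thus $\sum_jw^j\pi_j=e^{(w-1)\mu}$ for all $w>0$, which identifies the Poisson law. □

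**Corollary 3.7.** *Fix $c_0>0$, and let $t\ge c_0n$. Then*

$$\nu_{1/t,j}(\mathcal T_{2\rho_n})\le C\Big(\frac{2c_0n}{3t}\Big)^j\qquad\text{for all }j\ge0.\tag{3.5}$$

*If moreover $m\lambda/t\to\mu$, then $\nu_{1/t,j}(\mathcal T_{\rho_n})\to e^\mu\mu^j/j!$ for each fixed $j$.*

*Proof.* Lemma 3.5 with $\gamma=1/t$ and $\gamma'=-2/(c_0n)$ gives (3.5). If $\mu>0$, we compare $1/t$ with $-1/t$ in both directions. By Theorem 3.6, the limit is $e^{2\mu}\cdot e^{-\mu}\mu^j/j!$. If $\mu=0$, we use (3.5) for $j\ge1$, and we compare $1/t$ with $0$ for $j=0$. □

## 4 Local analysis

A first moment may be carried by rare matrices with very many stationary points. The two lemmas of this section will exclude that possibility.

Throughout the section, $j$ and $c_0$ are fixed, $t\ge c_0n$ and $\gamma=1/t$. We write $\nu(\mathcal A)$ for the expected number of KKT pairs of index $j$ in $\mathcal T_{\rho_n}$ that have a property $\mathcal A$. By (3.5), the total mass is bounded, even over $\mathcal T_{2\rho_n}$.

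### 4.1 Small entries

**Lemma 4.1.** *The following bounds hold:*

(i) $\nu(r_i\le a)\le C(1+|z_i|)\,a$ *for all $i$ and all $a>0$.*

(ii) $\nu\big(\#\{i:|z_i|<1,\ 0<|x_i|\le a\}<k\big)\le Ck/(na)$ *for $k\ge1$ and $0<a\le1$.*

*Proof.* Fix $B$, $s_B$, an index $i$ and a number $\xi$ with $|\xi|\le2/(1+|z_i|)$. Consider the points $u\in\mathcal T_{\rho_n}$ with $|x_i|<1$ for which $u+\xi e_i$ still satisfies $s_lx_l>0$ on $B$ and $|s_l|<1$ on $\bar B$. Define $\Phi_\xi$ by adding $\xi$ to $u_i$ and then multiplying $x$ by the factor $\alpha$ that restores the value of $q_\gamma$. The shift changes $q_\gamma$ by $O(1)$, so $\alpha=1+O(1/n)$.

We repeat the argument of Lemma 3.5 at the shifted point $(\tilde x,\tilde s)$. On the source side, $\psi_\gamma(\theta)$ is replaced by $q_\gamma((\theta\tilde x,\tilde s)-\xi e_i)$, whose derivative is $(1+O(1/n))\|\tilde x\|_1$. Thus $\Phi_\xi$ is injective, maps into $\mathcal T_{2\rho_n}$, and has Jacobian $\alpha^{m+j}(1+O(1/n))$. It changes $\|h\|^2$ and $\|v\|^2$ by $O(1)$, and the numerator of (3.4) by $O(n)$. Consequently, $\Phi_\xi$ changes the mass of a set by at most a constant factor.

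For (i), we may assume $a\le1/2$, and we treat the two signs of $s_i$ separately. Apply $\Phi_\xi$ to $\{r_i\le a,\ q_\gamma=0\}$, shifting in the direction that increases $r_i$, with $|\xi|=0,3a,6a,\ldots$ up to $1/(1+|z_i|)$. We claim that the images are disjoint. This is clear if $i\in\bar B$.

Suppose that $i\in B$ and $\Phi_\xi(x,s)=\Phi_{\xi'}(x',s)$. Then for some $\theta\in[1/2,2]$, we have $x_l'=\theta x_l$ for $l\ne i$ and $x_i'+\xi'=\theta(x_i+\xi)$. Both points satisfy $q_\gamma=0$, and $|x_i'-\theta x_i|\le2a$. Hence $|\theta-1|\le Ca/n$, which gives $|\xi-\xi'|<3a$ and so $\xi=\xi'$.

There are at least $1/(3a(1+|z_i|))$ images, and their total mass is bounded. This proves (i).

For (ii), let $\mathcal A$ be the property in question, and let $|z_i|<1$. Cover the range $0<|x_i|<1$ by at most $5/a$ intervals of length $a/4$, and shift each to $(0,a/4]$. The image of a point with property $\mathcal A$ has $0<|x_i|\le a/2$. It also has at most $k$ indices $l$ with $|z_l|<1$ and $0<|x_l|\le a/2$. Summing over $i$ and using (T3), we get $cn\,\nu(\mathcal A)\le Ck/a$. □

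### 4.2 An error bound

We use the following estimates from [9, Propositions 10.1 and 10.2]. If $M$ is a standard Gaussian $(k_1+k_2)\times k_1$ matrix with $k_1,k_2\ge2$, then

$$\mathbb E\|M^\dagger\|_F^2=\frac{k_1}{k_2-1},\qquad\mathbb E\|M^\dagger\|\le\frac{e\sqrt{k_1+k_2}}{k_2}.\tag{4.1}$$

For a standard Gaussian $M$ with $k_1$ columns and a fixed matrix $\Theta$, we have $\mathbb E\|\Theta M\|\le\|\Theta\|\sqrt{k_1}+\|\Theta\|_F$.

Fix $C_1$ such that $\|x\|\le C_1\sqrt n/2$ for all typical pairs.

**Lemma 4.2.** *For all $U$ larger than a constant,*

$$\nu\Big(\exists\,\Delta\in\ker A:\ \frac U{\sqrt n}\le\|\Delta\|\le C_1\sqrt n,\ \ D(\Delta)\le\gamma\|\Delta\|^2\Big)\le CU^{-1/20}.$$

*Proof.* By summing over dyadic scales, it suffices to treat $U\le\sqrt n\|\Delta\|\le2U$ with $U\le C_1n$. Put

$$k=\lceil U^{4/5}\rceil,\qquad\ell=U^{1/20},\qquad a=\frac{\ell k}n,\qquad a'=\frac k{\ell n}.$$

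Note that $k/n$ and $a$ tend to zero uniformly in $U$.

*Step 1: the small entries.* By Lemma 4.1 and Markov's inequality, outside a set of mass $C/\ell$ there are at least $k+j$ indices with $|z_i|<1$ and $0<|x_i|\le a$, and

$$\sum_{i\in\bar B}\min\{1,(a'/r_i)^2\}\le k/20.\tag{4.2}$$

Condition on such a pair. By Lemma 3.3 and the Cauchy–Binet formula, the law of $\Gamma$ is a mixture of Gaussian laws reweighted by $\det(\hat A_{B_0})^2$, where $B_0\subset B$ and $|B_0|=m$. It suffices to bound the probability by $C/\ell$ for each $B_0$.

Choose a set $I\subset B_0$ of $k$ of the small entries above, and put

$$H=B_0\setminus I,\qquad J=(B\setminus B_0)\cup\{i\in\bar B:r_i\le a'\},\qquad J'=\bar B\setminus J .$$

Then $|J|\le j+k/20$, and $\|h_{J'}\|\ge c\sqrt n$ by (T2).

*Step 2: the conditional law.* As a function of $\Gamma$, the weight $\det(\hat A_{B_0})^2$ is a constant times $\det(\Gamma|_E)^2$. Here $E=P_h(\mathbb R^{B_0}\cap v^\perp)$, which has dimension $m-1$.

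Choose a subspace $E_0\subset\mathbb R^H\cap h^\perp\cap v^\perp$ of dimension $m-k-2$. Then $E_0\subset E$. After a rotation of the rows that depends only on $\Gamma|_{E_0}$, we may write

$$\Gamma=\begin{pmatrix}T&\Gamma_1\\0&\Gamma_2\end{pmatrix}\quad\text{on }E_0\oplus E_0^\perp,$$

where $T$ is square and $\Gamma_2$ has $k+1$ rows. The weight factors as $\det(T^{\mathrm T}T)\det(\Gamma_2|_{E\ominus E_0})^2$. Hence the three blocks remain independent, with the following laws:

- $T^{\mathrm T}T$ is Wishart with $m+1$ degrees of freedom.
- $\Gamma_1$ is standard Gaussian.
- $\Gamma_2$ has a density with respect to the standard Gaussian law, whose second moment is $\prod_{i=1}^{k+1}(i+2)/i\le(k+3)^2$.

Put $\Theta=k(\ell\sqrt n)^{-1}T^{-1}$. By (4.1), we have $\|\Theta\|\le1$ and $\|\Theta\|_F\le\sqrt k$ with probability at least $1-C/\ell$.

Define a subspace and a cone in $E_0^\perp$ by the orthogonal sums

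$$\mathcal L=(\mathbb R^H\ominus E_0)\oplus\mathbb R^J\oplus\mathbb Rh_{J'},\qquad\mathcal K=\{w\in\mathbb R^I:s_iw_i\ge0\text{ for }i\in I\}\oplus\mathcal L .$$

For large $U$ we have $\dim\mathcal L\le k/10$. The projection of a standard Gaussian vector onto $\mathcal K$ therefore has mean square at most $0.6k$.

With probability at least $1-C/\ell$, the following bounds hold, where $M$ stands for either $\Gamma_2$ or $\Theta\Gamma_1$:

$$\begin{aligned}\|\Gamma_2w\|&\ge c\sqrt k\,\|w\|&&(w\in\mathcal K),\\ \|Mw\|&\le C\sqrt k\,\|w\|&&(w\in\mathbb R^I\oplus\mathcal L),\\ \|Me_i\|&\le3\sqrt k\,r_i/a'&&(i\in J').\end{aligned}\tag{4.3}$$

To see this, first take the blocks to be standard Gaussian. The first two bounds then fail with probability at most $Ce^{-ck}$, by (3.1) and Gaussian concentration. The third fails for a given $i$ with probability at most $e^{-k(r_i/a')^2/2}\le e^{-k/2}(a'/r_i)^2$, and we sum using (4.2). By the Cauchy–Schwarz inequality, these estimates survive the reweighting of $\Gamma_2$.

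*Step 3: the bound on $\Delta$.* Let $\Delta\in\ker\hat A$, and write $D=D(\Delta)$. Decompose $P_h\Delta=\Delta-\beta h=w_0+w$, with $w_0\in E_0$ and $w\in E_0^\perp$. Then $\Gamma_2w=0$ and $w_0=-T^{-1}\Gamma_1w$.

Let $\Delta_I^-$ keep the entries $\Delta_i$ with $i\in I$ and $s_i\Delta_i<0$. Write $w=w_1+w_2+w_3$, where

$$w_2=\Delta_I^--\beta h_I,\qquad w_3=\Delta_{J'} .$$

Then $w_1\in\mathcal K$. Its $J'$ component is $-\beta h_{J'}$, so $|\beta|\le C\|w_1\|/\sqrt n$. By (2.2), (4.3) and $\|h_I\|\le2\sqrt k$,

$$\|w_2\|\le a\sqrt k+D+C\sqrt{k/n}\,\|w_1\|,\qquad\|w_3\|\le\frac D{a'},\qquad\|Mw_3\|\le\frac{3\sqrt k\,D}{a'} .$$

The equation $\Gamma_2w=0$ gives $\|w_1\|\le C(\|w_2\|+D/a')$. Since $k/n\to0$, it follows that

$$\|w_1\|+\|w_2\|+\|w_3\|\le C\big(a\sqrt k+D/a'\big).$$

We bound $w_0$ by (4.3) with $M=\Theta\Gamma_1$, and obtain

$$\|\Delta\|\le C\ell\sqrt{n/k}\,\big(a\sqrt k+D/a'\big).$$

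Suppose now that $U\le\sqrt n\|\Delta\|\le2U$ and $D\le\gamma\|\Delta\|^2$. Then $D\le CU^2/n^2$, and so

$$U\le C\ell^2\big(k+U^2k^{-3/2}\big)\le CU^{9/10}.$$

This is impossible for large $U$. □

## 5 The effect of the parameter $t$

We can now prove the main result. Recall that $N_j$ is the number of stationary points of (PQA) in $[-t,t]^n$ with exactly $m+j$ nonzero entries.

**Theorem 5.1.** *Assume (A1)–(A3), and let $t=t_n>0$ be deterministic with $m\lambda/t\to\mu\in[0,\infty)$. Then the following statements hold:*

(i) *With high probability, every stationary point in the box has at least $m$ nonzero entries, the local minimizers are exactly those with $m$ nonzero entries, and $N_0\ge1$.*

(ii) *For each fixed $j\ge0$,*

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \Big|\mathbb E\min(N_j,K)-e^\mu\frac{\mu^j}{j!}\Big|=0 .$$

*Thus $N_j$ is tight, and each of its subsequential limit laws has mean $e^\mu\mu^j/j!$.*

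(iii) *The set of stationary points in the box has Euclidean diameter $O_{\mathbb P}(n^{-1/2})$.*

*Proof.* By Lemmas 3.1 and 3.2, with high probability the stationary points in the box are exactly those of the KKT pairs in $\mathcal T_{\rho_n}$. Statement (i) follows from Remark 3.4, Subsection 2.1 and Lemma 3.2(iii).

Let $N_j^*$ count the pairs of index $j$ in $\mathcal T_{\rho_n}$. Then $N_j=N_j^*$ with high probability, and $\mathbb EN_j^*\to e^\mu\mu^j/j!$ by Corollary 3.7.

Fix a large $U$. Call one of these pairs *regular* if it admits no $\Delta$ as in Lemma 4.2 and satisfies

$$\min_ir_i\ge\frac1{Un},\qquad\#\{i:r_i\le U^4/n\}\le U^5 .$$

By Lemmas 4.1(i) and 4.2, the expected number of pairs that are not regular is at most $CU^{-1/20}$.

Let $(x,s)$ be regular, let $(x',s')$ be any other typical KKT pair, and put $\Delta=x'-x$. Since $\Delta$ is orthogonal to $v'-v$,

$$\gamma\|\Delta\|^2=\sum_i(x_i'-x_i)(s_i'-s_i)=D(\Delta)+\big(\|x\|_1-\langle s',x\rangle\big)\ge D(\Delta).\tag{5.1}$$

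Regularity therefore gives $\|\Delta\|<U/\sqrt n$. With probability at least $1-CU^{-1/20}-o(1)$ there is a regular pair of index 0. This proves (iii).

Suppose that $(x',s')$ is also regular. Each term of the sum in (5.1) is nonnegative, and hence at most $CU^2/n^2$. If exactly one of $x_i,x_i'$ is zero, the $i$-th term is at least $r_ir_i'\ge r_i/(Un)$. If they have opposite signs, it is at least $r_i$. Thus the signs of $x$ and $x'$ can differ only at indices with $r_i\le CU^3/n\le U^4/n$.

A pair is determined by its signs, so there are at most $3^{U^5}$ regular pairs of index $j$. For $K\ge3^{U^5}$, it follows that

$$\mathbb EN_j^*-CU^{-1/20}\le\mathbb E\min(N_j^*,K)\le\mathbb EN_j^* .$$

Letting $n$, $K$ and $U$ tend to infinity in this order proves (ii). □

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, if $\mu=0$, then with high probability the box contains exactly one stationary point. If $\mu>0$, then*

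$$\liminf_{n\to\infty}\mathbb P\big(N_0\ge\lceil e^\mu\rceil\big)>0,\qquad\limsup_{n\to\infty}\mathbb P(N_0\ge2)\le e^\mu-1 .$$

*Proof.* The upper bound follows from $N_0\ge1$ and Theorem 5.1(ii), and it also holds for $\mu=0$. In that case (3.5) excludes all positive indices. For the lower bound, fix $K$ such that $\liminf\mathbb E\min(N_0,K)>\lceil e^\mu\rceil-1$. □

**Remark 5.3.** The vector $A^{\mathrm T}(AA^{\mathrm T})^{-1}b$ is the projection of $z$ onto a uniformly random $m$-dimensional subspace. Hence the second term in (1.1) equals $(c_*+o_{\mathbb P}(1))n$, where

$$c_*=8\,\mathbb E\Big|\delta Z+\sqrt{\delta(1-\delta)\mathbb EZ^2}\;G\Big| .$$

Take the least-norm starting point and $t=c'n$ with any constant $c'>c_*$. Then (1.1) holds with high probability, and Corollary 5.2 applies with $\mu=\delta\lambda/c'>0$. Thus the rule that bounds the iterates does not make the local minimizer unique. Our theorems concern deterministic $t$, and we make no claim for a value of $t$ computed from the same matrix $A$.

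For smaller $t$, the exponent $m\lambda/t$ still governs the count. Here the lower bound holds only in expectation.

**Theorem 5.4.** *Assume (A1)–(A3), and fix $R>(\mathbb EX^2)^{1/2}$ and $\epsilon>0$. Let $N^R$ be the number of local minimizers of (PQA) with $\|x\|\le R\sqrt n$. There is a constant $t_0$ such that, for all large $n$, all deterministic $t\ge t_0$ and all $K>0$,*

$$\mathbb EN^R\ge\tfrac12\,e^{(1-\epsilon)m\lambda/t},\qquad\mathbb P\big(N^R\ge Ke^{(1+\epsilon)m\lambda/t}\big)\le\frac1K+o(1).$$

*Proof.* Fix a small $\rho$, so that $\|x\|\le R\sqrt n$ on $\mathcal T_{2\rho}$. We have $\nu_{0,0}(\mathcal T_\rho)\to1$ and $\nu_{0,0}(\mathcal T_{2\rho})\le1$. Comparing $1/t$ with $0$ in Lemma 3.5 gives

$$\nu_{1/t,0}(\mathcal T_{2\rho})\ge\tfrac12e^{(1-\epsilon)m\lambda/t},\qquad\nu_{1/t,0}(\mathcal T_\rho)\le e^{(1+\epsilon)m\lambda/t}.$$

The first inequality is the lower bound. The upper bound follows from the second, together with Lemma 3.1 and Markov's inequality. □

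## 6 Conclusions

We have counted the stationary points of (PQA) in its box, for Gaussian measurements in the proportional regime where $L_1$ minimization fails. For deterministic $t$ at least of order $n$, the count is governed by the single number $\mu=\lim m\lambda/t$. The limiting mean numbers $e^\mu\mu^j/j!$ are $e^{2\mu}$ times the Poisson probabilities of the convex model with the opposite sign. In this range, the local minimizer is unique with high probability exactly when $t/n\to\infty$.

Two questions remain open. We have found the mean of every limit law of $N_0$, but not the law itself. For $t=o(n)$, we have not shown that the number of local minimizers is large with high probability.
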